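# Distributed Covering and Packing by Repeated Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuhn and Wattenhofer showed that fractional covering and packing problems can be approximated deterministically in a number of rounds that does not depend on the size of the network. We give a short proof of their theorem using a different algorithm. It has a single loop, in which every packing variable is divided by a norm of the loads of its constraints. The analysis uses Jensen's inequality, Hölder's inequality and the AM–GM inequality, once each. For programs in their normal form, with their column and row parameters $\Gamma_p$ and $\Gamma_d$, we obtain the ratio $\Gamma_p^{1/k_p}\Gamma_d^{1/k_d}$ in $O(k_pk_d)$ rounds for all $k_p,k_d\ge1$. This implies the original trade-off. It also lowers the time for a $(1+\varepsilon)$-approximation, $0<\varepsilon\le 1$, from $O(\log\Gamma_p\log\Gamma_d/\varepsilon^4)$ to $O(\log\Gamma_p\log\Gamma_d/\varepsilon^2)$. If the nodes know $\Gamma_p$, $\Gamma_d$ and the largest cost, as in the original algorithm, messages of $O(\log(k_p+k_d))$ bits suffice.

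## 1 Introduction

When the variables of a linear program are spread over a network, a fast algorithm must set each of them after seeing only a small part of the input. For covering and packing programs, such a partial view is enough to come close to the optimum. The main theorem of Kuhn and Wattenhofer [9, Theorem 4.8] makes this precise. For all $k_p,k_d\ge1$, their deterministic algorithm approximates a covering program in normal form, together with its dual, within the factor

$$\Gamma_p^{4/k_p}\max\{\Gamma_p^{1/k_p},\Gamma_d^{1/k_d}\}$$

in

$$O\left(k_dk_p\Big(1+\frac1{\Gamma_p^{1/k_p}-1}\Big)\Big(1+\frac{k_p}{\Gamma_p^{1/k_p}\log\Gamma_p}\Big)\right)$$

rounds. Here $\Gamma_p$ is the largest cost-weighted column sum of the constraint matrix and $\Gamma_d$ is its largest row sum (see Section 3).

Their algorithm simulates a greedy process, so it must keep many nodes from covering the same constraint too heavily at once. It does this with three nested loops and a subroutine that carries fractional coverage and unpaid dual charges between phases. The analysis takes seven lemmas.

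In this paper we dispense with the greedy process. Our starting point is the last line of the algorithm of [9], which makes the packing solution feasible by dividing each variable by the largest load among its constraints. We replace this maximum by a $k$-norm and repeat the step:

$$x_i:=\Big(\frac{(A^{\mathrm T}y)_i}{c_i}\Big)^k,\qquad y_j:=\frac{y_j}{(Ax)_j^{1/k}} .$$

The analysis consists of three short observations. After the first step, $y$ is always feasible. From then on, the cost of $x$ is at most $\Gamma_d^{1/k}$ times the value of $y$. Finally, the product of the coverages $(Ax)_j$ over time telescopes, so the average of the vectors $x$ is nearly feasible. No thresholds, phases or case distinctions are needed.

The result is the ratio $\Gamma_p^{1/k_p}\Gamma_d^{1/k_d}$ in $O(k_pk_d)$ rounds. For every choice of the parameters, both bounds are at least as good as the ones displayed above.

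Section 2 discusses earlier work and Section 3 fixes the model. Section 4 contains the algorithm and the whole proof of the theorem. Section 5 shows that short messages suffice, and Section 6 concludes.

## 2 Related Work

Distributed positive linear programming goes back to Papadimitriou and Yannakakis [12] and to Bartal, Byers and Raz [2]. The trade-off of [9] also appears in the work of Kuhn, Moscibroda and Wattenhofer [8]. The closest simplification we know is due to Li, Ouyang and Wang [11]. They give a greedy algorithm with one loop that computes a $(1+\varepsilon)$-approximation in $O(\Gamma_d\log\Gamma_p/\varepsilon^2)$ rounds for programs normalized to unit costs. This bound is linear in $\Gamma_d$, so it does not recover the theorem of [9].

A second line of work uses first-order optimization. Allen-Zhu and Orecchia [1] obtain a covering solution by averaging exponentials of the packing loads. Diakonikolas and Orecchia [7] average powers of the loads, and we form our covering solution in the same way. Their packing update is different: it uses dual averaging with truncated gradients, and it is analyzed through local smoothness and an approximate duality gap. It takes $O(\log^2(mn\|A\|_\infty/\varepsilon)/\varepsilon^2)$ iterations. In the parallel model, Diakonikolas and Kornowski [6] recently reached $\mathrm{polylog}(mn/\varepsilon)/\varepsilon$ matrix–vector products. Unlike the bound of [9], these bounds grow with the dimensions $m,n$ of the program.

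Rescaling each variable by a power of a partial derivative is an old idea, now called the multiplicative gradient method; see Cover [5], Zhao [13], and Chu and Li [3]. Our update is of this kind, since $(Ax)_j$ is the derivative with respect to $y_j$ of $\frac1{k+1}\sum_ic_i\big((A^{\mathrm T}y)_i/c_i\big)^{k+1}$. The use of Jensen's inequality in Lemma 4.2 is standard for such updates, for example in Lee and Seung [10]. The combination of averaging with a telescoping product in Lemma 4.3 follows the John ellipsoid analysis of Cohen, Cousins, Lee and Yang [4]. Our contribution is to choose the update so that these devices directly give a feasible primal–dual pair with a guarantee in local parameters. No result of these papers is used in the proofs.

## 3 Model and Notation

Let $A=(a_{ji})$ be a non-negative $n\times m$ matrix and let $b,c$ be non-negative vectors. We consider a feasible covering program and its dual packing program:

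$$\min\ c^{\mathrm T}x\quad\text{subject to}\quad Ax\ge b,\ x\ge0,\tag{LP}$$

$$\max\ b^{\mathrm T}y\quad\text{subject to}\quad A^{\mathrm T}y\le c,\ y\ge0.\tag{DLP}$$

A pair of feasible solutions is an *$R$-approximation* if $c^{\mathrm T}x\le R\,b^{\mathrm T}y$. By weak duality, both solutions are then within a factor $R$ of the optimum.

The network has a primal node $i$ for each $x_i$ and a dual node $j$ for each $y_j$. They are neighbors, written $i\sim j$, if $a_{ji}>0$. Node $i$ knows $c_i$ and its column, and node $j$ knows $b_j$ and its row. Communication proceeds in synchronous rounds, and local computation is unrestricted. Inside $O(\cdot)$, a logarithmic factor is read as at least $1$.

Degenerate parts of the input are removed locally. A variable of cost zero is set high enough to satisfy all its constraints. These constraints, and those with $b_j=0$, are deleted and get $y_j=0$. Any other variable left without constraints is set to $0$. So we may assume that $b,c>0$ and that no node is isolated.

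As in [9], the results are stated for programs in the normal form

$$b_j=1\ \text{ for all } j,\qquad a_{ji}\ge1\ \text{ whenever } i\sim j.\tag{1}$$

To reach this form, divide row $j$ by $b_j$, and then divide column $i$ and $c_i$ by the smallest non-zero entry of that column. This only rescales the variables. With $c_{\max}=\max_ic_i$, the parameters of [9] are

$$\Gamma_p=\max_i\frac{c_{\max}}{c_i}\sum_ja_{ji},\qquad\Gamma_d=\max_j\sum_ia_{ji}.$$

Both are at least $1$. We follow [9] in assuming that the nodes know $c_{\max}$, $\Gamma_p$ and $\Gamma_d$, and we scale the costs so that $c_{\max}=1$.

## 4 LP Algorithm

The algorithm has a real parameter $k\ge1$ and an integer parameter $T\ge1$. Each primal node computes the *load* $\ell_i$ of its packing constraint and replies with the $k$-th power of that load. A dual node increases its variable if the replies fail to cover it, and decreases the variable if they cover it more than once.

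> **Algorithm 1.** Every dual node $j$ starts with $y_j^{(0)}:=1$.
>
> **For** $t=0,1,\dots,T$:
>
> 1. Every primal node $i$ receives $y_j^{(t)}$ from its neighbors and sets
> $$\ell_i^{(t)}:=(A^{\mathrm T}y^{(t)})_i/c_i,\qquad x_i^{(t)}:=\big(\ell_i^{(t)}\big)^k.$$
> 2. Every dual node $j$ receives $x_i^{(t)}$ from its neighbors and sets
> $$y_j^{(t+1)}:=y_j^{(t)}\big/(Ax^{(t)})_j^{1/k}.$$
>
> **Output** $S\bar x$ and $\bar y$, where
> $$\bar x:=\frac1T\sum_{t=1}^Tx^{(t)},\qquad\bar y:=\frac1T\sum_{t=1}^Ty^{(t)},\qquad S:=(\Gamma_p^k\,\Gamma_d)^{1/T}.$$

All values stay positive, because no node is isolated.

The first two lemmas concern a single iteration. Write $y,\ell,x$ for the vectors at some time and $y',\ell',x'$ for those at the next. Then

$$y_j'=\frac{y_j}{r_j},\qquad\text{where}\quad r_j^k=\sum_ia_{ji}\ell_i^k.\tag{2}$$

Each new load is therefore a convex combination:

$$\ell_i'=\sum_jw_{ij}\frac{\ell_i}{r_j},\qquad\text{where}\quad w_{ij}:=\frac{a_{ji}y_j}{c_i\ell_i}\quad\text{and}\quad\sum_jw_{ij}=1.\tag{3}$$

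**Lemma 4.1.** *For $t\ge1$, the vector $y^{(t)}$ is feasible for (DLP). In particular, $y_j^{(t)}\le1$ for all $j$.*

*Proof.* If $i\sim j$, then $a_{ji}\ge1$, and so $\ell_i\le r_j$ by (2). Hence $\ell_i'\le1$ by (3), which is feasibility. For any neighbor $i$ of $j$, it follows that $y_j'\le c_i/a_{ji}\le1$. □

**Lemma 4.2.** *For $1\le t\le T$, we have $c^{\mathrm T}x^{(t)}\le\Gamma_d^{1/k}\sum_jy_j^{(t)}$.*

*Proof.* Jensen's inequality applied to (3) gives

$$\sum_ic_i(\ell_i')^k\le\sum_ic_i\sum_jw_{ij}\frac{\ell_i^k}{r_j^k}=\sum_j\frac{y_j}{r_j^k}\sum_ia_{ji}\ell_i^{k-1}.$$

By Hölder's inequality,

$$\sum_ia_{ji}\ell_i^{k-1}\le\Big(\sum_ia_{ji}\Big)^{1/k}\Big(\sum_ia_{ji}\ell_i^k\Big)^{1-1/k}\le\Gamma_d^{1/k}r_j^{k-1}.$$

Together these give $\sum_ic_i(\ell_i')^k\le\Gamma_d^{1/k}\sum_jy_j/r_j$, which is the claim. □

**Lemma 4.3.** *The vector $S\bar x$ is feasible for (LP).*

*Proof.* Fix $j$. The update rule says that $(Ax^{(t)})_j=(y_j^{(t)}/y_j^{(t+1)})^k$. Multiplying over $t$ and using Lemma 4.1, we get

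$$\prod_{t=0}^T(Ax^{(t)})_j=\big(1/y_j^{(T+1)}\big)^k\ge1.$$

All initial loads are at most $\Gamma_p$, so the factor with $t=0$ is at most $\Gamma_p^k\Gamma_d=S^T$. By the AM–GM inequality,

$$(A\bar x)_j\ge\Big(\prod_{t=1}^T(Ax^{(t)})_j\Big)^{1/T}\ge\frac1S.\qquad\square$$

**Theorem 4.4.** *Let (LP) be in the normal form (1), and let $k_p,k_d\ge1$. With $k=2k_d$ and $T=\lceil2k_pk_d\rceil$, Algorithm 1 computes a $\Gamma_p^{1/k_p}\Gamma_d^{1/k_d}$-approximation of (LP) and (DLP) in $2T+2=O(k_pk_d)$ rounds.*

*Proof.* Each iteration takes two rounds. The outputs are feasible by Lemmas 4.1 and 4.3. Averaging Lemma 4.2 over $t$ shows that the ratio of their values is at most

$$S\,\Gamma_d^{1/k}=\Gamma_p^{k/T}\,\Gamma_d^{1/T+1/k}\le\Gamma_p^{1/k_p}\,\Gamma_d^{1/k_d},$$

because $T\ge kk_p\ge k$. □

This proves Theorem 4.8 of [9].

**Corollary 4.5.** *For programs in the normal form (1) and $0<\varepsilon\le1$, Algorithm 1 computes a $(1+\varepsilon)$-approximation in $O(\log\Gamma_p\log\Gamma_d/\varepsilon^2)$ rounds.*

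*Proof.* Take $k_p=\max\{1,\,2\ln\Gamma_p/\ln(1+\varepsilon)\}$, and define $k_d$ in the same way from $\Gamma_d$. □

**Remark 1.** Suppose that before normalization the non-zero coefficients differ by a factor of at most $\rho$, and that the primal and dual degrees are at most $\Delta_p$ and $\Delta_d$. Then $\Gamma_p\le\rho^3\Delta_p$ and $\Gamma_d\le\rho^2\Delta_d$. The time in Corollary 4.5 is therefore $O(\log(\rho\Delta_p)\log(\rho\Delta_d)/\varepsilon^2)$.

**Remark 2.** The costs can be dropped from the bounds of Theorem 4.4 and Corollary 4.5. Let $\Gamma=\max_i\sum_ja_{ji}$, and in Lemma 4.3 let $\mu=\min_{i\sim j}c_i$. Then $y_j^{(T+1)}\le\mu$ and $(Ax^{(0)})_j\le(\Gamma/\mu)^k\Gamma_d$. The powers of $\mu$ cancel, so $\Gamma$ may replace $\Gamma_p$ in $S$ and in both statements.

## 5 Small Messages

As written, Algorithm 1 sends real numbers. A remark in [9] notes that the algorithm there can be run with messages of $O(k_p+k_d)$ bits. We now show that logarithmically many bits in $k_p+k_d$ suffice for ours. We round all values to powers of a common base and send only the exponents.

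**Theorem 5.1.** *Let (LP) be in the normal form (1), let the nodes know $c_{\max}$, $\Gamma_p$ and $\Gamma_d$, and let $k_p,k_d\ge1$. Then a $\Gamma_p^{1/k_p}\Gamma_d^{1/k_d}$-approximation can be computed deterministically in $O(k_pk_d)$ rounds with messages of $O(\log(k_p+k_d))$ bits.*

*Proof.* Let $R=\Gamma_p^{1/k_p}\Gamma_d^{1/k_d}$. If $R=1$, then $A$ is a permutation matrix, all costs are $1$, and the all-ones vectors are optimal. Otherwise put

$$k=4k_d,\qquad T=\lceil8k_pk_d\rceil,\qquad\sigma=R^{1/(2k+8)}>1.$$

These are the parameters of Theorem 4.4 for $2k_p$ and $2k_d$, so $S\,\Gamma_d^{1/k}\le\sqrt R$. Run Algorithm 1, rounding each $x_i^{(t)}$ up and each $y_j^{(t+1)}$ down to an integer power of $\sigma$. Output $\sigma^{k+2}S\bar x$ and $\bar y$.

With $r_j:=(Ax)_j^{1/k}$, each iteration now satisfies

$$\ell_i^k\le x_i\le\sigma\ell_i^k,\qquad\frac{y_j}{\sigma r_j}\le y_j'\le\frac{y_j}{r_j}.$$

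Hence $\sum_ia_{ji}\ell_i^k\le r_j^k$ and $\ell_i'\le\sum_jw_{ij}\ell_i/r_j$. These two inequalities suffice for the proof of Lemma 4.1 and for both displays in the proof of Lemma 4.2. So $\bar y$ is feasible, and

$$c^{\mathrm T}x'\le\sigma\sum_ic_i(\ell_i')^k\le\sigma\,\Gamma_d^{1/k}\sum_j\frac{y_j}{r_j}\le\sigma^2\,\Gamma_d^{1/k}\sum_jy_j'.$$

For the coverage, we have $(Ax^{(t)})_j\ge\sigma^{-k}(y_j^{(t)}/y_j^{(t+1)})^k$ and $(Ax^{(0)})_j\le\sigma S^T$. Since $k+1\le2T$, telescoping gives

$$\prod_{t=1}^T(Ax^{(t)})_j\ge\sigma^{-k(T+1)-1}S^{-T}\ge(\sigma^{k+2}S)^{-T}.$$

By the AM–GM inequality, $\sigma^{k+2}S\bar x$ is feasible. The approximation ratio is at most $\sigma^{k+4}S\,\Gamma_d^{1/k}\le R$.

It remains to bound the exponents. Let $B=\sigma^2\Gamma_p\Gamma_d$. Loads never exceed $\Gamma_p$, so $\sigma r_j\le B$, and hence $B^{-T}\le y_j^{(t)}\le1$ for $t\le T$. Since $\ell_i\ge y_j$ whenever $i\sim j$, we also have $B^{-kT}\le x_i^{(t)}\le B^k$. Finally, $\Gamma_p\Gamma_d\le R^{k_p+k_d}$. Every exponent sent is therefore an integer of absolute value at most

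$$kT\log_\sigma B\le kT\big(2+(2k+8)(k_p+k_d)\big),$$

which is polynomial in $k_p+k_d$. □

In particular, the guarantee of Corollary 4.5 can be achieved with messages of $O(\log\log(4\Gamma_p\Gamma_d)+\log(1/\varepsilon))$ bits.

## 6 Conclusion

The trade-off of Kuhn and Wattenhofer follows from one rescaling rule and three classical inequalities. The same argument saves a factor $1/\varepsilon^2$ in the time for a $(1+\varepsilon)$-approximation and works with short messages. We have not revisited the network decomposition algorithm or the randomized rounding procedures of [9]. The latter take any approximate fractional solution as input, so Algorithm 1 can supply it.
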